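# A Short Proof of the Necessary and Sufficient Conditions for Inverse Reinforcement Learning of Bayesian Stopping Time Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the main theorem of Pattanayak and Krishnamurthy (2023), which characterizes optimal Bayesian stopping by the NIAS and NIAC inequalities. Necessity follows by comparing two minima over nested sets. For existence, we write down an optimal agent in closed form: it either acts at once or pays one unit to see the state. Cost reconstruction follows from the same comparison of minima and a short classical argument about paths. The proof needs no fictitious observation likelihood, Blackwell ordering or linear programming duality. It also supplies the common observation likelihood and additive continue cost that the theorem requires and the original proof does not construct.

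## 1. Introduction

A Bayesian stopping agent pays for noisy measurements of an unknown state until it is ready to act. In inverse reinforcement learning (IRL), an observer sees how the final action depends on the state in several environments, and tries to infer the agent's costs. Two questions arise:

1. Could an optimal stopping agent have produced the data?
2. Which costs explain the data?

Theorem 3 of Pattanayak and Krishnamurthy (2023), henceforth PK, answers both using the inequalities of Caplin and Martin (2015) and Caplin and Dean (2015). Our aim is a simpler proof of that theorem.

### 1.1 Main results and context

**1. A short proof.** Theorem 3 below restates the identifiability, existence and reconstruction claims of PK. Appendices B.1–B.4 prove all three from the definitions.

**2. An explicit agent.** The existence proof produces one observation likelihood, a unit continue cost, and strategies that are optimal among all stopping strategies.

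**3. The scope of the theorem.** Sec. 3 exhibits feasible stopping costs that belong to no agent with a common observation likelihood. An existence proof must therefore choose its stopping costs, as ours does.

### 1.2 Context. What is simplified?

The simplest earlier route known to us is that of Caplin and Dean, with duality replaced by the path construction of Rockafellar (1966) and Rochet (1987); see Caplin, Dean and Leahy (2017). The three proofs compare as follows.

| Task | PK | Simplest earlier route | This paper |
|---|---|---|---|
| Necessity | Fictitious likelihood, Fubini, Blackwell dominance | Distributions of posteriors, garbling, Blackwell dominance | Inequality (6) |
| Existence of an agent | Assignment program and KKT multipliers; signals postulated | Paths and revealed posteriors; static agent only | Formula (7); a stopping agent |
| Which costs explain the data | Both rows above | Both rows above | Inequality (6) and paths |

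The path argument and the envelope formula (4) are classical, and we claim no improvement to them. The existence statement now needs neither. Appendix A credits the other ideas used.

## 2. Optimal Bayesian stopping and its inverse problem

### 2.1 The stopping agent

Let $\mathcal X$ and $\mathcal A$ be finite sets of states and stop actions. The state $x$ has prior $\pi_0$, and states of prior probability zero are discarded. Given $x$, the observations $y_1,y_2,\ldots$ are i.i.d. with likelihood $B$. Let $\pi_t$ be the posterior after $t$ observations.

A *stopping strategy* $\mu$ is a possibly randomized map from $(\pi_t,t)$ to $\mathcal A\cup\{\text{continue}\}$. It stops at an almost surely finite time $\tau\ge0$ with an action $a$. Given continue costs $c_t(x)>0$, its expected continue cost is
$$C(\mu)=\mathbb E\sum_{t=0}^{\tau-1}c_t(x).$$
PK's definition of $\tau$ allows stopping at time 0, while their Protocol 1 begins with an observation. The proof covers both conventions.

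A *decision rule* $\mu$ is any random signal $z$, jointly distributed with $x$, together with an action $a$ that is a function of $z$. Its *action selection policy* is $p_\mu(a|x)=\mathbb P(a\mid x)$. A stopping strategy is a decision rule whose signal consists of its observations and private randomization up to time $\tau$. The posterior given that signal is $\pi_\tau$.

For a stopping cost $s:\mathcal X\times\mathcal A\to\mathbb R$, a policy $q$ and a rule $\mu$, define
$$
\begin{aligned}
G(q,s)&=\sum_{x,a}\pi_0(x)\,q(a|x)\,s(x,a),\\
\tilde G(q,s)&=\min_{\phi:\mathcal A\to\mathcal A}\ \sum_{x,a}\pi_0(x)\,q(a|x)\,s(x,\phi(a)),\\
G^*(\mu,s)&=\min_f\ \mathbb E\,s(x,f(z)).
\end{aligned}\tag{1}
$$
The last minimum is over measurable $\mathcal A$-valued functions. It is attained by choosing a best action for the posterior given $z$.

### 2.2 Optimality in multiple environments

The environments are $m=1,\ldots,M$, with $M\ge2$. The inverse learner knows the dataset $\mathcal D_M=(\pi_0,p_1,\ldots,p_M)$, where $p_m$ is the action selection policy in environment $m$.

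**Definition 1 (Optimal stopping agent).** An optimal agent consists of one likelihood $B$, one continue cost $(c_t)$, distinct stopping costs $s_1,\ldots,s_M\ge0$, and stopping strategies $\mu_1,\ldots,\mu_M$ such that, for every $m$:

- the stop action of $\mu_m$ minimizes $\sum_x\pi_\tau(x)s_m(x,a)$;
- $\mu_m$ minimizes, over all stopping strategies,
$$J(\mu,s_m)=G(p_\mu,s_m)+C(\mu).\tag{2}$$

The agent *generates* $\mathcal D_M$ if $p_{\mu_m}=p_m$ for every $m$.

For identification and reconstruction, PK compare each chosen strategy with the other chosen strategies, leaving the unobserved signals unrestricted.

**Definition 2 (Rationalizing costs).** Stopping costs $\boldsymbol s=(s_m)$ and numbers $\boldsymbol C=(C_m)\in[0,\infty)^M$ *rationalize* $\mathcal D_M$ if there are decision rules $\mu_m$ with $p_{\mu_m}=p_m$ and
$$G(p_m,s_m)+C_m\le G^*(\mu_n,s_m)+C_n\qquad\text{for all }m,n.\tag{3}$$

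For $n=m$, (3) says that the stop action is almost surely optimal. For $n\ne m$, it is the relative optimality condition in PK's Lemma 2, with expected stopping costs evaluated as in their Appendix C.

### 2.3 Inverse optimal stopping. Main result

The inequalities named in the theorem are defined immediately after it.

**Theorem 3 (PK, building on Caplin and Dean).** *For every dataset $\mathcal D_M$, the following hold.*

1. **Identifiability.** *If an optimal agent generates $\mathcal D_M$, then its costs $s_m$ and $C_m=C(\mu_m)$ rationalize $\mathcal D_M$. Given any $\boldsymbol s$, some pair $(\boldsymbol s,\boldsymbol C)$ rationalizes $\mathcal D_M$ if and only if $\boldsymbol s$ satisfies NIAS and NIAC.*

2. **Existence.** *An optimal agent generating $\mathcal D_M$ exists if and only if NIAS and NIAC have a solution $\boldsymbol s\ge0$. These inequalities are convex in $\boldsymbol s$.*

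3. **Reconstruction of costs.**

   *(a) Given $\boldsymbol C$, the rationalizing stopping costs are exactly the solutions of NIAS, NIAC and SUMCOST.*

   *(b) Given $\boldsymbol s$ satisfying NIAS and NIAC, the rationalizing $\boldsymbol C$ are exactly the nonnegative solutions of SUMCOST, and such solutions exist. For each of them, the function*
   $$\widehat C(q)=\max_m\big\{C_m+G(p_m,s_m)-\tilde G(q,s_m)\big\}\tag{4}$$
   *is convex, satisfies $\widehat C(p_m)=C_m$, and makes $p_m$ optimal against every policy $q$:*
   $$G(p_m,s_m)+\widehat C(p_m)\le\tilde G(q,s_m)+\widehat C(q)\le G(q,s_m)+\widehat C(q).\tag{5}$$

**Definition 4 (The inequalities).** Put $w_{mn}=G(p_m,s_m)-\tilde G(p_n,s_m)$.

- **NIAS:** $\sum_x\pi_0(x)p_m(a|x)\big(s_m(x,a)-s_m(x,b)\big)\le0$ for all $m,a,b$.
- **NIAC:** $w_{m_1m_2}+w_{m_2m_3}+\cdots+w_{m_km_1}\le0$ for all distinct $m_1,\ldots,m_k$ with $k\ge2$.
- **SUMCOST:** $C_m+w_{mn}\le C_n$ for all $m,n$.

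Under NIAS, this is the form of NIAC proved and used in PK's Appendix C. The display in their Definition 4 places the minimum before the whole difference; it should apply to the subtracted term only.

### 2.4 Discussion of Theorem 3

**(i) What existence asserts.** As PK observe, constant stopping costs always satisfy NIAS and NIAC. Statement 2 therefore asserts that every dataset is generated by some optimal agent. Constant costs do not prove this when stopping at time 0 is allowed, because such an agent never pays for an observation.

**(ii) What the data restrict.** The restrictions on costs are in statements 1 and 3. We prove these for each individual $\boldsymbol s$, so they remain valid when margin constraints, normalizations or prior knowledge are imposed on $\boldsymbol s$.

**(iii) Unrestricted signals.** PK's sufficiency proof and convex reconstruction assume that signals correspond one-to-one with actions. Definition 2 allows this choice. Sec. 3 shows that statements 1 and 3 would be false if the signals had to come from a common likelihood.

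### 2.5 Outline of proof of Theorem 3

The proof in Appendix B has two main ideas.

First, an agent that sees a signal can imitate anyone who sees only the resulting action. Thus $G^*\le\tilde G$, with equality when the signal is the action. This identifies (3) with SUMCOST. NIAS and NIAC are the conditions for that system of difference inequalities to be solvable.

Second, split each policy into the part common to all states and a remainder. The common part can be played without observing anything. The remainder omits each action in at least one state, and we penalize the action in that state only. The penalty is chosen so that acting blindly costs exactly as much as seeing the state first.

## 3. Example. Feasible costs without a common likelihood

This example is not used in the proof. Let $x=(u,v)$ be two independent fair bits, and let $\mathcal A=\{0,1\}$. Take
$$s_1=\mathbf 1\{a\ne u\},\qquad s_2=\mathbf 1\{a\ne v\},\qquad s_3=4\cdot\mathbf 1\{a\ne u\oplus v\},$$
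where $\oplus$ is addition modulo 2. The observed actions in the three environments are $a=u$, $a=v$ and $a=0$.

**Proposition 5.** *These costs satisfy NIAS and NIAC. However, no stopping strategies with a common likelihood generate the data and satisfy (3), for any $\boldsymbol C$.*

*Proof.* We have $w_{mn}=-1/2$ if $m\in\{1,2\}$ and $n\ne m$, and $w_{mn}=0$ otherwise. This gives NIAC. NIAS holds because the actions are error-free in environments 1 and 2, and both actions have expected cost 2 in environment 3.

Suppose such strategies exist. Guessing at random gives $G^*(\mu_3,s_m)\le1/2$ for $m=1,2$. Hence (3) yields $C_1,C_2\le C_3+1/2$.

Run $\mu_1$ and $\mu_2$ on the same observations with independent randomization. By symmetry, assume $\mathbb P(\tau_1\le\tau_2)\ge1/2$. An agent holding the signal of $\mu_2$ can simulate $\mu_1$ up to time $\tau_2$. With probability at least $1/2$ the simulation has stopped, and the agent knows both bits. Otherwise it guesses $u\oplus v$ by a fair coin.

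Its error probability is at most $1/4$. Independent randomization cannot improve on a best response, so $G^*(\mu_2,s_3)\le1$. Then (3) gives
$$2+C_3\le1+C_2\le\tfrac32+C_3,$$
a contradiction. ∎

## 4. Discussion and extensions

The theorem of PK follows from a comparison of minima, an explicit agent and a path argument. Its feasible set always contains the true costs. By Proposition 5, it can also contain costs that no agent with a single likelihood could have. Characterizing the smaller set of costs attainable with a single likelihood is a separate problem, which we do not solve here.

## Appendix A. Context and related works

*(a) Bayesian revealed preference.* NIAS is due to Caplin and Martin (2015). NIAC and the static characterization are due to Caplin and Dean (2015). Caplin, Martin and Marx (2025) combine the two conditions, and Caplin et al. (2025) treat NIAS as the diagonal case of a comparison between environments. Taking the action as the signal is standard; see Matějka and McKay (2015). Inequality (6) is the elementary observation behind the easy direction of Blackwell (1953). Applying it to signals directly avoids constructing distributions of posteriors.

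*(b) Paths and envelopes.* The path argument in B.2 is the finite case of the construction of Rockafellar (1966) and Rochet (1987). Caplin, Dean and Leahy (2017, Online Appendix A1.1) apply that construction to NIAC. Formula (4) is PK's, in the manner of Afriat (1967); see also Pattanayak and Krishnamurthy (2021).

*(c) The explicit agent.* The splitting in B.3 is Doeblin's minorization. Makur and Singh (2023) discuss its relation to erasure channels and to decision problems in which one tries to avoid naming the state. The closest rationalization result we know is Proposition 1 of Lipnowski and Ravid (2023): for a fixed static information cost, a dense set of the finite-cost policies is optimal for some utility. We have not seen Doeblin's splitting used to construct a stopping agent that generates an arbitrary dataset exactly.

None of these results is invoked below.

## Appendix B. Proof of Theorem 3

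Regard $w_{mn}$ as the weight of an edge $m\to n$. The minimum over $\phi$ in (1) separates over actions, so
$$w_{mm}=\sum_a\max_b\sum_x\pi_0(x)p_m(a|x)\big(s_m(x,a)-s_m(x,b)\big).$$
Each maximum is nonnegative, as $b=a$ shows. Hence NIAS is equivalent to $w_{mm}\le0$ for all $m$. Together, NIAS and NIAC say that **no cycle, including a loop, has positive weight**.

For any decision rule, every function of the action is a function of the signal. Therefore
$$\boxed{G^*(\mu,s)\le\tilde G(p_\mu,s),\quad\text{with equality if }z=a.}\tag{6}$$

### B.1 Necessity

Suppose an optimal agent generates $\mathcal D_M$. Each $C(\mu_m)$ is finite, since stopping at the first opportunity has finite cost.

In environment $m$, the agent could stop as $\mu_n$ does and then take a best action for $s_m$ at the belief $\pi_\tau$. This is a stopping strategy with total cost $G^*(\mu_n,s_m)+C(\mu_n)$. Optimality of $\mu_m$ gives (3).

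By (6), any solution of (3) satisfies SUMCOST. Summing SUMCOST around a cycle cancels the $C_m$ and gives NIAS and NIAC.

### B.2 Sufficiency for given costs

If SUMCOST holds, let $\mu_m$ draw $z\sim p_m(\cdot|x)$ and play $a=z$. Equality in (6) gives (3). So *$(\boldsymbol s,\boldsymbol C)$ rationalizes $\mathcal D_M$ if and only if SUMCOST holds.*

Now assume NIAS and NIAC. Let $C_n$ be the largest weight of a path with distinct vertices that ends at $n$. A one-vertex path has weight zero, so $C_n\ge0$. Given $m$ and $n$, take a maximizing path ending at $m$ and append the edge $m\to n$.

- If $n$ was not on the path, the result is a path ending at $n$.
- If $n$ was on the path, the result is a path ending at $n$ followed by a cycle, and the cycle has weight at most zero.

In both cases $C_m+w_{mn}\le C_n$, which is SUMCOST. Adding a common constant makes all $C_m$ positive, if desired.

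Together with B.1, this proves statement 1, statement 3(a), and the first sentence of 3(b).

### B.3 Existence of an optimal stopping agent

B.1 gives the "only if" direction of statement 2. For the converse, choose for each $m$ and $a$ a state $x_{m,a}$ minimizing $p_m(a|x)$. Put
$$r_m(a)=p_m(a|x_{m,a}),\qquad\delta_m=\sum_a r_m(a)\le1.$$
Number the states by integers, and let $y_t$ be uniform on $[x,x+1)$, so that one observation reveals $x$. Set
$$\boxed{c_t\equiv1,\qquad s_m(x,a)=m+\frac{\mathbf 1\{x=x_{m,a}\}}{\pi_0(x)}.}\tag{7}$$
Under the prior, every action has expected stopping cost $m+1$. In particular, the $s_m$ are distinct. Define $\mu_m$ as follows.

- At time 0, stop with action $a$ with probability $r_m(a)$, and continue with probability $1-\delta_m$.
- At time 1, knowing $x$, stop with action $a$ with probability $\big(p_m(a|x)-r_m(a)\big)/(1-\delta_m)$.
- At any unreached belief and time, stop with a best action.

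*The agent generates the data.* In state $x$, action $a$ has probability $r_m(a)+\big(p_m(a|x)-r_m(a)\big)=p_m(a|x)$. If $\delta_m=1$, then time 1 is never reached and $p_m(\cdot|x)=r_m$ for every $x$.

*The agent is optimal.* Any strategy's decision at time 0 is independent of $x$. If it stops then, it pays $m+1$ in expectation, whichever action it takes. If it continues, it pays at least $1$ for observing and at least $m$ for stopping. Thus $J(\mu,s_m)\ge m+1$ for every $\mu$.

At time 1, $\mu_m$ never plays $a$ in state $x_{m,a}$, so it pays the smallest possible stopping cost, $m$. Hence all its stop actions are optimal, and $J(\mu_m,s_m)=m+1$.

If the first observation is compulsory, keep $B$ and $c_t$, take $s_m\equiv m$, and stop at time 1 with $a\sim p_m(\cdot|x)$. This again attains the least possible cost, $m+1$.

### B.4 Convexity and reconstruction

By (1), $G$ is linear and $\tilde G$ is concave in each argument separately. So NIAS is linear in $\boldsymbol s$, NIAC is convex in $\boldsymbol s$, and $\widehat C$ is convex in $q$.

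SUMCOST and $w_{nn}=0$ give
$$\widehat C(p_n)=\max_m\,(C_m+w_{mn})=C_n.$$
Keeping only the $m$th term of (4) now gives the first inequality in (5). Taking $\phi$ to be the identity in (1) gives the second. This completes the proof of Theorem 3. ∎

### B.5 Remarks

**1. The path step is part of the statement.** Every real matrix $W$ with zero diagonal occurs as $(w_{mn})$. To see this, let $x$ be uniform on $\{-1,1\}^M$. Let the actions be pairs $(n,i)$ with $i=\pm1$, and let $p_n$ play $(n,x_n)$. For $K>\max_{m,n}|W_{mn}|$, put
$$s_m(x,(n,i))=2K-(K+W_{mn})\,i\,x_n.$$
Then $G(p_m,s_m)=K$ and $\tilde G(p_n,s_m)=K-W_{mn}$, so $w=W$. Any proof of statement 3(b) thus also proves that difference inequalities without positive cycles are solvable. This is the only combinatorial fact used above.

**2. A compulsory first observation does not require constant costs.** Suppose every $\delta_m<1$, and choose $0<\lambda<\min_m(1-\delta_m)$. Keep the stopping costs in (7) and set $c_t\equiv\lambda$. Let each observation reveal $x$ with probability $\lambda$ and be blank otherwise.

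Let $\sigma$ be the first revealing time. Every strategy satisfies
$$\mathbb P(\sigma\le\tau)=\sum_{t\ge1}\lambda\,\mathbb P(\tau\ge t,\ \sigma\ge t)\le\lambda\,\mathbb E\tau .$$
Its expected stopping cost is at least $m+\mathbb P(\tau<\sigma)$, so $J\ge m+1$.

The following strategy attains this bound and generates $p_m$. After a blank first observation, stop with action $a$ with probability $r_m(a)/(1-\lambda)$. In all other cases, stop at $\sigma$ and use the time-1 action probabilities of B.3.
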